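# On the Critical $H_\infty$ Gain for Finite-Horizon Approximation of Feedback Nash Equilibria in Discrete-Time LQ Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Yang, Mu and Mei showed that finite-horizon feedback Nash equilibria (FNEs) of a linear-quadratic (LQ) game converge to a stabilizing infinite-horizon FNE when certain norms of the system matrices are small. Their conditions hold in every state dimension $n$ and bound the $H_\infty$ gain of the plant. We ask whether a small gain alone is enough. It is for one player, but not for two. First, for a stable plant with $N$ players, we prove geometric convergence to a stabilizing FNE when the normalized gain is below $1/(10N\sqrt n)$. Second, for every sufficiently small $\gamma$, we construct two-player games on stable plants with gain below $\gamma$ and at most $1000\gamma^{-2}$ states. In an undiscounted example, the Riccati iteration is well defined and bounded but does not converge. In a discounted example, all sufficiently long prediction horizons destabilize the plant. In another undiscounted example, the limiting FNE costs one player, from some initial state, over $\gamma^{-4}$ times what it would pay if nobody acted. These behaviors survive small perturbations of the plant. Third, we conclude that for each fixed $N\ge2$ the critical gain has exact order $n^{-1/2}$.

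## 1 Introduction

Feedback Nash equilibria of LQ dynamic games are described by coupled Riccati equations [1]. Over a finite horizon these equations are solved by backward recursion. Over an infinite horizon they are algebraic and hard to solve, so it is natural to run the recursion for many steps and use the resulting gain. This approach needs the recursion to converge to a stabilizing limit.

Huang et al. [2] guarantee this for games with input/output/state (i/o/s) dynamics. With $\kappa$ a normalizing constant determined by the cost weights, they assume

$$
\|A\|<1,\qquad \frac{\kappa\|C\|\sum_i\|B^i\|}{1-\|A\|}\le\frac15,\qquad \kappa\sum_i\|D^i\|\le\frac15. \tag{1}
$$

They call these conditions conservative and propose looking for weaker ones. Papavassilopoulos et al. [3] earlier used norm conditions of a similar kind to prove existence in continuous time. Conditions (1) depend on the state coordinates. Their natural coordinate-free counterpart involves the transfer matrix $\mathcal G$, since (1) implies

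$$
\kappa\|\mathcal G\|_\infty\le 2/5 .
$$

For one player, $\kappa\|\mathcal G\|_\infty<1$ is indeed sufficient on a stable plant (Proposition 1). One might therefore expect to replace (1) by a bound on $\kappa\|\mathcal G\|_\infty$, perhaps with a smaller constant. We show that no constant works.

Failures of convergence have been observed without a gain restriction. Salizzoni et al. [4] report periodic and bounded nonconvergent orbits of the feedback recursion in simulations. Salizzoni et al. [5] give spectral convergence conditions for the open-loop recursion, together with examples in which it destabilizes a stable plant. Their evidence of nonconvergence for the feedback recursion is numerical. Our examples are proved analytically and have arbitrarily small gain. Their open-loop equilibria converge and are stabilizing, so the failure comes from the feedback information structure.

The construction draws on several earlier ideas. Gardner and Cruz [6] and Khalil and Kokotović [7] found that fast modes can leave an effect on a feedback Nash game that the usual order reduction misses. Dockner [8] interpreted steady states of feedback equilibria as conjectural variations equilibria. Spectral factorization is known to be discontinuous in the uniform norm [9]. We use a long chain of time scales and compute the conjectural variation left by each one. Four modes whose steady-state gains cancel leave a net variation of order $\gamma^2$, much as a closed input loop displaces Brockett's nonholonomic integrator [10]. These variations accumulate along the chain while the gain stays below $\gamma$.

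We obtain three results. First, $10N\sqrt n\,\kappa\|\mathcal G\|_\infty<1$ guarantees geometric convergence to a stabilizing FNE on any stable plant, with arbitrary player-specific discount factors. Second, $O(\gamma^{-2})$ states suffice, at gain below $\gamma$, to produce nonconvergence, instability under discounting, or a very expensive limiting equilibrium. Third, for each fixed $N\ge2$, the critical gain is $\Theta(n^{-1/2})$. The sufficient condition complements (1) and does not contain it. The examples show that its dependence on $n$ cannot be improved.

Section 2 recalls the model, and Section 3 states the main results. Section 4 constructs the examples, and Section 5 concludes. Appendices A–C contain the longer proofs.

## 2 Preliminaries: LQ Games in i/o/s Form

**Basic Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{col}$ for vertical stacking. The standard basis of $\mathbb R^2$ is $e_1,e_2$, and $\partial f$ is the Jacobian of $f$. A matrix is *Schur* if its eigenvalues lie in the open unit disc, and *Hurwitz* if they lie in the open left half-plane.

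**Game Setup.** We use the model of [2]. The plant is

$$
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,\qquad x_t\in\mathbb R^n,
$$

with $u_t=\operatorname{col}(u_t^1,\dots,u_t^N)$, $B=[B^1,\dots,B^N]$ and $D=[D^1,\dots,D^N]$. Player $i$ minimizes

$$
J^i=\frac12\sum_{t\ge1}(\delta^i)^{t-1}\Big[y_t^\top Q^iy_t+\sum_j (u^j_t)^\top R^{ij}u^j_t\Big],
$$

where $Q^i\succeq0$, $R^{ij}\succeq0$, $R^{ii}\succ0$ and $\delta^i\in(0,1]$. Put

$$
q=\max_i\|Q^i\|,\quad r=\min_i\lambda_{\min}(R^{ii}),\quad \overline R=\max_i\sum_j\|R^{ij}\|,\quad \kappa=\frac{\sqrt{q\overline R}}{r}.
$$

For Schur $A$, let $\mathcal G(\zeta)=D+C(\zeta I-A)^{-1}B$ and $\|\mathcal G\|_\infty=\max_{|\zeta|=1}\|\mathcal G(\zeta)\|$.

**Standard Results on the Riccati Iteration.** For a tuple $P=(P^1,\dots,P^N)$ of symmetric matrices, let $H(P)$ have the blocks $(D^i)^\top Q^iD^j+\delta^i(B^i)^\top P^iB^j$, with $R^{ii}$ added when $i=j$. If $H(P)$ is nonsingular, define

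$$
\begin{aligned}
K=\mathcal K(P)&=-H(P)^{-1}\operatorname{col}_i\big((D^i)^\top Q^iC+\delta^i(B^i)^\top P^iA\big),\\
\Phi^i(P)&=(C+DK)^\top Q^i(C+DK)+\delta^i(A+BK)^\top P^i(A+BK)+\sum_j(K^j)^\top R^{ij}K^j .
\end{aligned}
$$

The Riccati iteration is $P^{[0]}=0$, $K^{[k]}=\mathcal K(P^{[k]})$, $P^{[k+1]}=\Phi(P^{[k]})$. When it is well defined, $K^{[T-1]}$ is the first-stage gain of the unique FNE of the $T$-stage game [1, Corollary 6.1]. Under the *finite-horizon strategy* of [2], player $i$ fixes a horizon $T^i$ and always applies the $i$th row block of $K^{[T^i-1]}$. Let $T_h=\min_iT^i$.

**Condition 1.**

1. Invertibility: every $H(P^{[k]})$ is nonsingular.
2. Convergence: $P^{[k]}\to P^*$ and $K^{[k]}\to K^*$.
3. Stability: $A+BK^*$ is Schur.

In [2], the last requirement is $\|A+BK^*\|<1$. The two versions agree after a change of state coordinates, which leaves $\mathcal G$ and the costs unchanged.

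We use the following result from [2, Section 3.2]. Under Condition 1, $K^*$ is an FNE with respect to stabilizing linear deviations, with costs $\frac12x_1^\top P^{i*}x_1$. For all large $T_h$, the finite-horizon strategies are stabilizing, and each cost differs from its limit by at most a constant times $\|x_1\|^2\max_i\|K^{[T^i-1]}-K^*\|$.

## 3 The Critical Gain of the Finite-Horizon Strategy

**Definition 1 (Critical gain).** Let $\gamma^*(n,N)$ be the supremum of the numbers $\gamma$ with the following property: every $N$-player game with at most $n$ states, Schur $A$, and $\kappa\|\mathcal G\|_\infty<\gamma$ satisfies Condition 1.

### 3.1 Sufficient Gain Conditions and Convergence Rates

For one player the dimension plays no role. We record this elementary fact for comparison.

**Proposition 1 (One player).** $\gamma^*(n,1)\ge1$ for every $n$.

*Proof.* Here $H\succ0$. The iterates increase and are bounded by the cost of zero control. Hence they converge, and $K^*$ is optimal among all input sequences.

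Suppose that $(A+BK^*)x=\zeta x$ with $x\ne0$ and $|\zeta|\ge1$. Then $u=K^*x\ne0$, and finiteness of the cost gives $\delta|\zeta|^2<1$. Along this mode, optimality of the first input gives

$$
\big[R+\mathcal G(1/(\delta\zeta))^\top Q\,\mathcal G(\zeta)\big]u=0 .
$$

Both arguments of $\mathcal G$ have modulus at least one. If $\kappa\|\mathcal G\|_\infty<1$, the second matrix therefore has norm at most $q\|\mathcal G\|_\infty^2<r$, a contradiction. ∎

**Theorem 1 (Sufficient gain condition).** *Suppose that $A$ is Schur and*

$$
10N\sqrt n\,\kappa\|\mathcal G\|_\infty<1. \tag{2}
$$

*Let $\theta>1$ be such that $\theta A$ is Schur and (2) holds with $\max_{|\zeta|=1/\theta}\|\mathcal G(\zeta)\|$ in place of $\|\mathcal G\|_\infty$. Every $\theta>1$ close enough to $1$ qualifies. Then the following hold, with constants depending on the game.*

1. *Condition 1 holds.*
2. *Both $P^{[k]}-P^*$ and $K^{[k]}-K^*$ are $O(\theta^{-k})$.*
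3. *For all large $T_h$, the finite-horizon strategies are stabilizing, and each player's cost is within $O(\theta^{-T_h})\|x_1\|^2$ of its limiting FNE cost.*

The proof is given in Appendix A.

### 3.2 Failure at Arbitrarily Small Gain

Call a game *simple* if it has two players with scalar inputs, two outputs, $D=0$, and costs

$$
J^i=\frac12\sum_{t\ge1}\delta^{t-1}\big[\|y_t\|^2+(u^i_t)^2\big],\qquad i=1,2.
$$

Thus both players care about the same output, each pays for its own input, and $\kappa=1$.

**Theorem 2 (Examples with small gain).** *There is $\gamma_0>0$ with the following property. For every $\gamma\in(0,\gamma_0]$ and each item below, there is a simple game such that $A$ is diagonal with entries in $(0,1)$,*

$$
n\le1000\gamma^{-2},\qquad \|\mathcal G\|_\infty<\gamma,
$$

*every $H(P^{[k]})$ is nonsingular, and the item holds.*

1. *Nonconvergence. We have $\delta=1$. The sequence $P^{[k]}$ is bounded, but neither $P^{[k]}$ nor $K^{[k]}$ converges.*
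2. *Instability. We have $\delta<1$. Both sequences converge, and $A+BK^*$ has a real eigenvalue greater than one. Hence the finite-horizon strategies destabilize the plant whenever $T_h$ is sufficiently large.*
3. *Large cost. We have $\delta=1$, and Condition 1 holds. For some initial state, player 1's limiting FNE cost exceeds $\gamma^{-4}$ times its positive cost under $u\equiv0$.*

*In each case, invertibility and the stated behavior persist under all sufficiently small perturbations of $(A,B,C)$.*

The proof is given in Section 4. Together, the two theorems determine the order of the critical gain.

**Corollary 1 (Order of the critical gain).** *For every $N\ge2$ and every $n\ge1000\gamma_0^{-2}$,*

$$
\frac1{10N\sqrt n}\le\gamma^*(n,N)\le\frac{32}{\sqrt n}.
$$

*Proof.* The first inequality is Theorem 1. For the second, use item 1 of Theorem 2 with $\gamma=\sqrt{1000/n}$. Add $N-2$ players with $B^i=0$, $D^i=0$, $Q^i=0$, $R^{ii}=1$ and no cross weights. This changes neither $\kappa$, nor the gain, nor the iteration of the first two players. ∎

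In a simple game, $J^i$ differs from $\frac12\sum_t\delta^{t-1}(\|y_t\|^2+\|u_t\|^2)$ by a term that does not depend on player $i$'s input sequence. Its open-loop Nash equilibrium is therefore the optimum of a one-player problem. By Proposition 1, for $\gamma\le1$, open-loop receding-horizon play converges to a stabilizing gain on every plant of Theorem 2.

## 4 Construction of the Examples

We add states one at a time, each much slower than the preceding ones. All games in this section are simple.

### 4.1 Adding a Slow State

**Lemma 1.** *Suppose that $\delta=1$, $A$ is Schur, $P^{[k]}$ is bounded, and $K^{[k]}\to K$. Then $F=A+BK$ is Schur and $P^{[k]}$ converges.*

*Proof.* Unroll $J$ steps of the iteration, add the two players' costs, and let $k\to\infty$. This bounds $\sum_{j<J}(KF^j)^\top KF^j$ uniformly in $J$, so $KF^j\to0$. Since $F^{j+1}=AF^j+BKF^j$, we get $F^j\to0$. The cost iterates now obey an affine recursion with convergent coefficients whose limiting linear part is Schur. Hence they converge. ∎

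For $\delta=1$, put $F=A+B\mathcal K(P)$ and $E^i=e_ie_i^\top\mathcal K(P)+B^\top P^iF$. Define a linear map on pairs $S=(S^1,S^2)$ of vectors in $\mathbb R^n$ by

$$
(\mathcal M(P)S)^i=F^\top S^i-(E^i)^\top H(P)^{-1}\operatorname{col}_j\big((B^j)^\top S^j\big).
$$

This map propagates the linear terms of the value functions when references are nonzero. It appears here because a slow state acts on the fast states as an almost constant reference.

**Definition 2 (Regular game and signature).** An undiscounted simple game is *regular* if:

- $A$ is diagonal with entries in $(0,1)$;
- the iteration is well defined and converges to some $P^*$ with $H(P^*)$ nonsingular;
- $\partial\Phi(P^*)$ and $\mathcal M(P^*)$ are Schur.

Its *signature* is the pair of $2\times2$ matrices

$$
\Lambda=\big(I-K^*(I-A)^{-1}B\big)^{-1},\qquad Z=\mathcal G(1).
$$

The inverse exists by Lemma 1 and the identity

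$$
\det(I-A-BK)=\det(I-A)\det\big(I-K(I-A)^{-1}B\big). \tag{3}
$$

The column $v_i=\Lambda e_i$ is the steady-state change in both inputs when player $i$ adds one unit to its equilibrium action at every stage. The off-diagonal entries of $\Lambda$ thus act as conjectural variations.

Given $b,c\in\mathbb R^2$, $\beta\ge0$ and $\varepsilon>0$, we extend a regular game by one state:

$$
\hat A=\operatorname{diag}(A,1-\varepsilon),\quad \hat B=\operatorname{col}(B,\varepsilon b^\top),\quad \hat C=[C\ \ c],\quad \delta=1-\beta\varepsilon. \tag{4}
$$

Hats denote quantities of the extended game. Its transfer matrix is $\hat{\mathcal G}(\zeta)=\mathcal G(\zeta)+cb^\top\varepsilon/(\zeta-1+\varepsilon)$. On the unit circle the scalar factor has modulus at most one, and it tends to zero uniformly away from $\zeta=1$. Hence

$$
\hat{\mathcal G}(1)=Z+cb^\top,\qquad \limsup_{\varepsilon\to0}\|\hat{\mathcal G}\|_\infty\le\max\{\|\mathcal G\|_\infty,\ \|Z\|+\|b\|\|c\|\}. \tag{5}
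$$

The new state will be governed by a planar differential equation that depends on the old game only through its signature. For $p\in\mathbb R^2$, consider the linear equations in $L\in\mathbb R^2$ given by

$$
u=\Lambda L,\qquad y=Zu+c,\qquad \Lambda_{ii}u_i+(Zv_i)^\top y+p_i\,b^\top v_i=0\quad(i=1,2). \tag{6}
$$

Their coefficient matrix has entries $\overline H_{ij}=\Lambda_{ii}\Lambda_{ij}+(Zv_i)^\top Zv_j$. If $\overline H$ is nonsingular, then $u$ and $y$ are affine in $p$. The *slow equation* is

$$
\dot p_i=\omega_i(p):=u_i^2+\|y\|^2-(2\phi+\beta)p_i,\qquad \phi:=1-b^\top u. \tag{7}
$$

We distinguish two behaviors.

- Equation (7) *settles* if its solution from $p=0$ converges to a zero $p^*$ of $\omega$ with $\partial\omega(p^*)$ Hurwitz. We then write $u^*,\phi^*$ for the values at $p^*$.
- Equation (7) *circulates* if there is a compact set $\mathcal C\ni0$ containing no zero of $\omega$, such that the time-one flow is defined on $\mathcal C$ and maps it into its interior.

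Both properties persist under small changes in the coefficients of $\omega$, and $p^*$ varies continuously.

**Lemma 2 (Slow extension).** *Extend a regular game by (4), and suppose that $\overline H$ is nonsingular. For all sufficiently small $\varepsilon>0$, the following hold.*

1. *If (7) settles, the extended iteration is well defined and converges to some $\hat P^*$ with $\hat H(\hat P^*)$ nonsingular and $\partial\hat\Phi(\hat P^*)$ Schur. As $\varepsilon\to0$,*
$$
\varepsilon\hat P^{i*}_{n+1,n+1}\to p_i^*,\qquad I-\hat K^*(I-\hat A)^{-1}\hat B\to\Lambda^{-1}(I-u^*b^\top). \tag{8}
$$
*If also $\beta=0$, the extended game is regular.*
2. *If (7) circulates, the extended iteration is well defined and bounded, and $\hat P^{[k]}$ does not converge. The same holds after sufficiently small perturbations of $(\hat A,\hat B,\hat C)$.*

The proof is given in Appendix B.

### 4.2 Accumulating Conjectural Variations

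Fix $\gamma\in(0,1]$. Call $(\Lambda,Z)$ *$n$-attainable* if it is a limit of signatures of regular $n$-state games with $\|\mathcal G\|_\infty<\gamma$.

We use a four-parameter family of such pairs. For $(\xi_1,\xi_2,h_1,h_2)$ with $|\xi_i|<1$, put

$$
a_i=\sqrt{1-\xi_i^2},\quad m_i=a_ih_i+\xi_1\xi_2,\quad
\Lambda=\begin{bmatrix}a_1&h_1\\h_2&a_2\end{bmatrix},\quad
Z=\begin{bmatrix}\xi_1&\xi_2\\0&0\end{bmatrix}\Lambda^{-1}.
$$

We call the tuple a *configuration* if $h_1h_2\le0$ and $m_1m_2\le0$. Then $\det\Lambda>0$, and

$$
\overline H=\begin{bmatrix}1&m_1\\m_2&1\end{bmatrix},\qquad \det\overline H\ge1.
$$

A *1-move* between configurations changes $\xi_1$ and keeps $\xi_2,h_1,m_2$ fixed. A *2-move* changes $\xi_2$ and keeps $\xi_1,h_2,m_1$ fixed.

**Lemma 3 (One state per move).** *Suppose that a move leads from an $n$-attainable configuration $(\Lambda,Z)$ to a configuration $(\Lambda',Z')$, and that $\|Z\|+\|Z'-Z\|<\gamma$. Then $(\Lambda',Z')$ is $(n+1)$-attainable.*

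The proof is given in Appendix C. We now move $(\xi_1,\xi_2)$ repeatedly around a small square.

**Lemma 4 (Large variation with zero steady-state gain).** *For some $h\ge4/\gamma$ and some $n\le1+972\gamma^{-2}$, the configuration $(0,0,h,-h)$ is $n$-attainable.*

*Proof.* The game with $A=1/2$, $B=0$, $C=0$ is regular, so $(0,0,0,0)$ is $1$-attainable. Suppose that $(0,0,h,-h)$ has been attained with $0\le h<4/\gamma$. Put

$$
s=\frac\gamma9\sqrt{1+h^2}<\frac12,\qquad a=\sqrt{1-s^2},\qquad h'=h+\frac{s^2}{a}.
$$

Consecutive rows of the following table are configurations related by the indicated move.

| Move | $(\xi_1,\xi_2)$ | $(h_1,h_2)$ | $(m_1,m_2)$ |
|---|---|---|---|
| start | $(0,0)$ | $(h,-h)$ | $(h,-h)$ |
| 1 | $(s,0)$ | $(h,-h)$ | $(ah,-h)$ |
| 2 | $(s,-s)$ | $(h',-h)$ | $(ah,-ah')$ |
| 1 | $(0,-s)$ | $(h',-h')$ | $(h',-ah')$ |
| 2 | $(0,0)$ | $(h',-h')$ | $(h',-h')$ |

In the first row, $\Lambda$ is $\sqrt{1+h^2}$ times a rotation. In every other row, it differs from this matrix by at most $1-a+s^2/a<1/2$ in norm. Hence $\|\Lambda^{-1}\|\le2/\sqrt{1+h^2}$ and $\|Z\|\le2\sqrt2\,\gamma/9<\gamma/3$ throughout. Lemma 3 therefore applies to all four moves.

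Since $h'-h\ge\gamma^2(1+h)^2/162$ and $1+h'\le\frac32(1+h)$, we have

$$
\frac1{1+h}-\frac1{1+h'}\ge\frac{\gamma^2}{243}.
$$

Thus $h\ge4/\gamma$ is reached after at most $243\gamma^{-2}$ squares, each using four states. ∎

### 4.3 Proof of Theorem 2

Take $h\ge4/\gamma$ from Lemma 4. By decreasing $\gamma_0$, we may assume that $h$ exceeds any required absolute constant. Let $\xi=\sqrt{1-9/h^4}$. A 1-move leads to the configuration $(\xi,0,h,-h)$, for which

$$
\Lambda=\begin{bmatrix}3/h^2&h\\-h&1\end{bmatrix},\qquad \|Z\|\le\|\Lambda^{-1}\|\le\frac1{h-1}<\gamma .
$$

By Lemma 3, this configuration is attainable with one more state.

We add a last state with parameters $(\nu,\lambda,\mu,\beta)$, independent of $h$ and with $0\le\mu\le7$. Choose

$$
b^\top=(4\lambda/h^3,\ 1)\,\Lambda^{-1},\qquad c=\big(-4\nu/(h\xi),\ \sqrt\mu\big)^\top .
$$

For large $h$, we have $\|Z\|+\|b\|\|c\|\le(1+\sqrt7+o(1))/h<\gamma$. Equations (6) become

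$$
L_1+\frac3hL_2-\frac{4\nu}h+\frac{4\lambda}{h^3}p_1=0,\qquad u_2=-hL_1+L_2=-p_2 .
$$

Write $p_1=h^2\pi$, and write $p$ for the scalar $p_2$ in the rest of this section. Then

$$
L_2=\ell:=\nu-\lambda\pi-p/4,\qquad L_1=(\ell+p)/h .
$$

As $h\to\infty$, the affine functions $u_1/h$, $y_1$ and $\phi$ of $(\pi,p)$ tend to $\ell$, $0$ and $1-\ell$. Hence the coefficients of the slow equation converge to those of

$$
\dot\pi=\ell^2-(2-2\ell+\beta)\pi,\qquad \dot p=p^2+\mu-(2-2\ell+\beta)p. \tag{9}
$$

If (9) settles or circulates, so does the slow equation for all large $h$. For fixed $h$, the same is then true for a regular game with gain below $\gamma$ whose signature is close enough to $(\Lambda,Z)$. We extend that game with a sufficiently small $\varepsilon$. By (5), the result has gain below $\gamma$. It has at most $3+972\gamma^{-2}\le1000\gamma^{-2}$ states. It remains to choose the four parameters.

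**1. Nonconvergence.** Take $(\nu,\lambda,\mu,\beta)=(1,2,7,0)$. In the coordinates $p$ and $\phi=1-\ell=2\pi+p/4$, system (9) is

$$
\dot p=p^2+7-2\phi p,\qquad \dot\phi=\frac{p^2+15}{4}-4\phi .
$$

An equilibrium satisfies $(p-7)(p^2-p+8)=0$, so $(p,\phi)=(7,4)$ is the only one. Its Jacobian has trace $2$ and determinant $25$. It is therefore a source, and trajectories cross the boundary of a suitable small open ellipse $\mathcal E$ around it strictly outward.

A trajectory starting in the quadrant $\pi,p\ge0$ lies in the open quadrant at all later times. This follows from variation of constants in (9), provided that $\ell$ does not vanish on a time interval. Such vanishing would force $\phi\equiv1$ and $p\equiv1$, which is not an equilibrium.

On the quadrant, let $\sigma=p/\phi\in[0,4]$ and $V=\phi\exp(\sigma)$, with $V=0$ at the origin. Then $V$ is continuous, and

$$
\frac{d}{dt}\log V=-\frac p4(\sigma^2-5\sigma+8)+4(\sigma-1)+\frac{43-15\sigma}{4\phi}
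\le-\frac{7p}{16}+\frac{4p}{\phi}-4+\frac{43}{4\phi}.
$$

The right side is negative when $\phi\ge10$, and hence on the level set $V=10\exp(4)$. Thus the compact set

$$
\mathcal C=\{\pi\ge0,\ p\ge0,\ V\le10\exp(4)\}\setminus\mathcal E
$$

is mapped into its interior at every positive time. It contains the origin and no equilibrium, so (9) circulates. Item 2 of Lemma 2 shows that the cost iterates are bounded and do not converge. By Lemma 1, the gains do not converge either. Both arguments also apply to nearby plants.

**2. Instability.** Take $(\nu,\lambda,\mu,\beta)=(2,0,0,4)$. The solution of (9) from the origin has $p\equiv0$ and $\dot\pi=4-2\pi$. The Jacobian at its limit is triangular with diagonal $(-2,-2)$. Thus (9) settles, with $\phi^*=-1$.

By (3) and (8), $\det(I-\hat A-\hat B\hat K^*)$ has the sign of $\phi^*/\det\Lambda$, which is negative. The closed-loop characteristic polynomial therefore has a real root greater than one. The gain used by the finite-horizon strategies tends to $\hat K^*$ as $T_h\to\infty$, so it is destabilizing for all large $T_h$.

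**3. Large Cost.** Take $(\nu,\lambda,\mu,\beta)=(\frac12,0,0,0)$. Now $p\equiv0$ and $\dot\pi=\frac14-\pi$, and the limiting Jacobian is triangular with diagonal $(-1,-1)$. The extended game is regular, so Condition 1 holds by Lemma 1.

Start from the last coordinate vector. By (8), player 1's FNE cost is $(p_1^*+o(1))/(2\varepsilon)$. Its cost under zero control is $\|c\|^2/(2\varepsilon(2-\varepsilon))$. Their ratio can therefore be made arbitrarily close to

$$
\frac{2p_1^*}{\|c\|^2}=\Big(\frac18+o(1)\Big)h^4\qquad(h\to\infty),
$$

which exceeds $\gamma^{-4}$ because $h\ge4/\gamma$.

In items 2 and 3, the iteration converges to a fixed point with a Schur Jacobian. Under small perturbations this fixed point moves continuously and still attracts the orbit of zero. The strict inequalities used above therefore persist. ∎

## 5 Conclusions

We have determined, up to a factor depending only on the number of players, how small the $H_\infty$ gain of a stable plant must be to guarantee that finite-horizon FNEs converge to a stabilizing equilibrium. With two or more players, the answer has order $n^{-1/2}$. The dimension-free conditions of [2] therefore cannot be replaced by any dimension-free bound on the gain. This remains so for two players with a common output cost, no cross weights, no discounting, and a diagonal stable state matrix.

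Our examples use widely separated time scales, and the proof does not give numerical values for them. The best constant, its dependence on $N$, and the critical gain under a bound on the ratio of time scales remain open.

## References

[1] T. Başar and G. J. Olsder. *Dynamic Noncooperative Game Theory*, 2nd ed. SIAM, 1999.

[2] S. Huang, X. Yang, Y. Mu, and W. Mei. On finite-horizon approximation of an infinite-horizon feedback Nash equilibrium in discrete-time LQ games. arXiv:2506.19565.

[3] G. P. Papavassilopoulos, J. V. Medanić, and J. B. Cruz, Jr. On the existence of Nash strategies and solutions to coupled Riccati equations in linear-quadratic games. *J. Optim. Theory Appl.*, 28, 1979.

[4] G. Salizzoni, S. Hall, and M. Kamgarpour. Bridging finite and infinite-horizon Nash equilibria in linear quadratic games. arXiv:2508.20675, 2025.

[5] G. Salizzoni, S. Hall, B. Nortmann, and M. Kamgarpour. Stability and equilibrium selection in receding horizon linear-quadratic games. arXiv:2612.03437, 2026.

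[6] B. F. Gardner, Jr. and J. B. Cruz, Jr. Well-posedness of singularly perturbed Nash games. *J. Franklin Inst.*, 306, 1978.

[7] H. K. Khalil and P. V. Kokotović. Feedback and well-posedness of singularly perturbed Nash games. *IEEE Trans. Automat. Control*, 24, 1979.

[8] E. J. Dockner. A dynamic theory of conjectural variations. *J. Industrial Economics*, 40, 1992.

[9] B. Jacob and J. R. Partington. On the boundedness and continuity of the spectral factorization mapping. *SIAM J. Control Optim.*, 40, 2001.

[10] R. W. Brockett. Control theory and singular Riemannian geometry. In *New Directions in Applied Mathematics*. Springer, 1982.

[11] S. Boyd and J. Doyle. Comparison of peak and RMS gains for discrete-time systems. *Systems Control Lett.*, 9, 1987.

[12] P. V. Kokotović, H. K. Khalil, and J. O'Reilly. *Singular Perturbation Methods in Control: Analysis and Design*. Academic Press, 1986.

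## Appendix A: Proof of Theorem 1

**1. The Iteration in Input-Output Form.** To handle uncontrollable states, append a fictitious input that is held at zero. Let $\tilde B=[B\ \ \varepsilon I_n]$, $\tilde D=[D\ \ 0]$ and $R^i=\operatorname{diag}(R^{i1},\dots,R^{iN},0)$. Write $P_s=P^{[s]}$ and $K_s=\operatorname{col}(K^{[s]},0)$. The iteration itself is unchanged.

Put $G_0=\tilde D$, $G_j=CA^{j-1}\tilde B$ for $j\ge1$, and

$$
\gamma=\max_{|\zeta|=1}\Big\|\sum_{j\ge0}\theta^jG_j\zeta^j\Big\|.
$$

Fix $\varepsilon>0$ so small that $10N\sqrt n\,\kappa\gamma<1$. Define

$$
M=\frac{N\overline R}{r^2}\ge\frac1r,\qquad \varrho=\frac1{20M}\le\frac r{20},\qquad \eta=\frac{20}{19r}.
$$

Whenever the iterates exist, set

$$
\begin{aligned}
X^i(s,t)&=G_0^\top Q^iG_{t-s}+\delta^i\tilde B^\top P_s^iA^{t-s}\tilde B &&(t\ge s),\\
Y(s,t)&=K_sA^{t-s-1}\tilde B &&(t>s),\\
\alpha(s,t)&=\theta^{t-s}\sum_i\|X^i(s,t)\| &&(t\ge s).
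\end{aligned}
$$

The $i$th block row of $H(P_s)-\operatorname{diag}(R^{11},\dots,R^{NN})$ is a submatrix of $X^i(s,s)$. The $i$th block row of $-H(P_s)K^{[s]}A^{t-s-1}\tilde B$ is a submatrix of $X^i(s,t)$. Hence $\alpha(s,s)\le\varrho$ implies that $H(P_s)$ is nonsingular, with

$$
\|H(P_s)^{-1}\|\le\eta,\qquad \theta^{t-s}\|Y(s,t)\|\le\eta\,\alpha(s,t). \tag{A.1}
$$

With $U^i_s=\tilde D^\top Q^iC+\delta^i\tilde B^\top P^i_sA$, the iteration reads

$$
P^i_{s+1}=\delta^iA^\top P^i_sA+C^\top Q^iC+(U^i_s)^\top K_s+K_s^\top U^i_s+K_s^\top\big(R^i+X^i(s,s)\big)K_s .
$$

Unrolling the first term from $P_0=0$ gives

$$
X^i(s,t)=\sum_{j=0}^s(\delta^i)^jG_j^\top Q^iG_{j+t-s}+\sum_{l<s}(\delta^i)^{s-l}W^i(l,s,t), \tag{A.2}
$$

where

$$
W^i(l,s,t)=X^i(l,s)^\top Y(l,t)+Y(l,s)^\top X^i(l,t)+Y(l,s)^\top\big(R^i+X^i(l,l)\big)Y(l,t).
$$

**2. A Norm for Triangular Arrays.** Regard a nonnegative array $f(s,t)$, $0\le s\le t$, as an upper triangular matrix. Define

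$$
[f]=\inf\big\{\|w\|_{\ell^1}+\|v\|_F:\ w,v\ge0,\ f(s,t)\le w(t-s)+v(s,t)\big\}.
$$

This quantity is monotone and subadditive. It bounds the operator norm of $f$, and hence every entry. For $(f\circ g)(s,t)=\sum_{l<s}f(l,s)g(l,t)$, we have

$$
[f\circ g]\le[f]\,[g]. \tag{A.3}
$$

To see this, decompose both arrays. The product of the Toeplitz parts is at most $\sum_jw(j)w'(j+t-s)$, whose $\ell^1$ norm as a function of $t-s$ is at most $\|w\|_{\ell^1}\|w'\|_{\ell^1}$. Each of the other three products has Frobenius norm at most the Frobenius norm of one factor times the operator norm of the other.

**3. The Forcing Term.** Let $f(s,t)$ be $\theta^{t-s}$ times the sum over $i$ of the norms of the first term in (A.2). We claim that

$$
[f]\le4Nnq\gamma^2<\frac1{25M}. \tag{A.4}
$$

Fix $i$. Put $\tilde G_j=\theta^jG_j$, $\tilde\delta=\delta^i/\theta^2$, and

$$
\Psi_k=\sum_{j\ge0}\tilde\delta^j\tilde G_j^\top Q^i\tilde G_{j+k},\qquad \tau_s^2=\sum_{j>s}\|\tilde G_j\|^2 .
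$$

By the Cauchy–Schwarz inequality, player $i$ contributes at most $\|\Psi_{t-s}\|+q\tau_s\tau_t$ to $f(s,t)$.

The $\Psi_k$ are Fourier coefficients of $\big(\sum_j\tilde\delta^j\tilde G_j^\top\zeta^{-j}\big)Q^i\big(\sum_j\tilde G_j\zeta^j\big)$. By the maximum principle, this function has norm at most $q\gamma^2$ on the unit circle. Hence $\Psi_0$ and the block Hankel matrix $(\Psi_{j+k+1})_{j,k\ge0}$ have norm at most $q\gamma^2$.

For $k\ge1$, $\Psi_k$ is a fixed matrix times $(\theta A)^{k-1}\tilde B$. The Hankel matrix therefore has rank at most $n$ and nuclear norm at most $nq\gamma^2$. The nuclear norm bounds the sum of the norms of the diagonal blocks, and also the corresponding sum on the first superdiagonal. As in [11], we obtain

$$
\sum_{k\ge0}\|\Psi_k\|\le(2n+1)q\gamma^2 .
$$

Similarly, $(\tilde G_{j+k+1})_{j,k\ge0}$ has rank at most $n$ and norm at most $\gamma$. Its Frobenius norm gives

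$$
\sum_s\tau_s^2=\sum_jj\|\tilde G_j\|^2\le n\gamma^2 .
$$

Thus each player contributes at most $(3n+1)q\gamma^2\le4nq\gamma^2$ to $[f]$. Finally, $M\cdot4Nnq\gamma^2=4N^2n\kappa^2\gamma^2<1/25$. This proves (A.4).

**4. Invertibility.** Let $\alpha_S$ agree with $\alpha$ on the rows $s<S$ and vanish elsewhere. We show by induction that $P_0,\dots,P_S$ exist and $[\alpha_S]\le\varrho$. This is clear for $S=0$.

Suppose that it holds for $S$. Then (A.1) applies to all rows $l<S$. Since $2\eta+\eta^2(N\overline R+\varrho)\le4M$, equation (A.2) gives

$$
\alpha_{S+1}\le f+4M\,\alpha_S\circ\alpha_S .
$$

By (A.3) and (A.4),

$$
[\alpha_{S+1}]\le\frac1{25M}+4M\varrho^2=\varrho .
$$

In particular, $\alpha(S,S)\le\varrho$, so $P_{S+1}$ exists. This completes the induction, and (A.1) holds for every $s$.

**5. Convergence.** Define

$$
\begin{aligned}
d(s,t)&=\theta^t\sum_i\|X^i(s+1,t+1)-X^i(s,t)\|,\\
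\bar\alpha(s,t)&=\alpha(s,t)+\alpha(s+1,t+1),\\
g(s,t)&=\theta^t\sum_i\|(A^s\tilde B)^\top P_1^iA^t\tilde B\|.
\end{aligned}
$$

Every finite section of $\bar\alpha$ has operator norm at most $2\varrho$. Also $\|g\|_F<\infty$, because $\theta A$ is Schur. The resolvent identity for $H^{-1}$ gives

$$
\theta^t\|Y(l+1,t+1)-Y(l,t)\|\le\eta\,d(l,t)+\eta^2d(l,l)\bar\alpha(l,t).
$$

Subtract (A.2) at $(s,t)$ from (A.2) at $(s+1,t+1)$. The unmatched terms, with $j=s+1$ and $l=0$, add up to $(\delta^i)^{s+1}(A^s\tilde B)^\top P^i_1A^t\tilde B$. In each remaining difference $W^i(l+1,s+1,t+1)-W^i(l,s,t)$, change one factor at a time. Using

$$
2\eta+\eta^2(N\overline R+\varrho)\le4M,\qquad 3\eta^2+2\eta^3(N\overline R+\varrho)\le6M^2,
$$

we obtain

$$
d(s,t)\le g(s,t)+\sum_{l<s}\Big[4M\,d(l,s)\bar\alpha(l,t)+4M\,\bar\alpha(l,s)d(l,t)+6M^2\bar\alpha(l,s)d(l,l)\bar\alpha(l,t)\Big].
$$

Taking Frobenius norms over $s\le t\le S$ yields

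$$
\|d\|_F\le\|g\|_F+(16M\varrho+24M^2\varrho^2)\|d\|_F=\|g\|_F+0.86\,\|d\|_F .
$$

The resulting bound does not depend on $S$, so $d(s,s)$ is bounded. The fictitious input block gives

$$
d(s,s)\ge\theta^s\delta^i\varepsilon^2\|P^i_{s+1}-P^i_s\|.
$$

Hence $P_s$ converges to some $P^*$ with error $O(\theta^{-s})$. By (A.1), $H(P^*)$ is nonsingular, so $K^{[s]}$ converges at the same rate.

**6. Stability.** For $S\ge J$, the definition of $[\,\cdot\,]$ and the Cauchy–Schwarz inequality give

$$
\frac1S\sum_{s<S}\sum_{k=1}^J\alpha(s,s+k)\le[\alpha_S]\le\varrho .
$$

Apply (A.1), let $S\to\infty$, and then let $J\to\infty$. We get

$$
\sum_{k\ge1}\|K^*A^{k-1}B\|\le\eta\varrho\le\frac1{19}.
$$

Thus $I-K^*(\zeta I-A)^{-1}B$ is nonsingular for $|\zeta|\ge1$. Since $A$ is Schur, so is $A+BK^*$. This proves items 1 and 2. Item 3 follows from the result of [2] recalled in Section 2. ∎

## Appendix B: Proof of Lemma 2

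The proof is a discrete version of the two-time-scale method [12]. We give it in full because the extended game must inherit regularity.

**1. Fast and Slow Variables.** Let $z$ be the new state, so that $z^+=z+\varepsilon(b^\top u-z)$. Write the extended cost matrices as

$$
\hat P^i=\begin{bmatrix}P^i&S^i\\(S^i)^\top&p_i/\varepsilon\end{bmatrix}.
$$

Let $\mathcal Q^i(x,z,u)$ be twice the sum of player $i$'s stage cost and discounted continuation cost, minus $p_iz^2/\varepsilon$. It is a polynomial in $\varepsilon$, and at $\varepsilon=0$ it equals

$$
\|Cx+cz\|^2+u_i^2+(x^+)^\top P^ix^++2z(S^i)^\top x^++p_i\big(2z\,b^\top u-(2+\beta)z^2\big), \tag{B.1}
$$

where $x^+=Ax+Bu$. One Riccati step solves $\partial\mathcal Q^i/\partial u_i=0$, $i=1,2$, for $u=Kx+Lz$. It then reads off the new coefficients from

$$
\mathcal Q^i(x,z,Kx+Lz)=x^\top P^{i+}x+2z(S^{i+})^\top x+\Omega_iz^2,\qquad p_i^+=p_i+\varepsilon\Omega_i .
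$$

The extended matrix $\hat H$ equals $H(P)+O(\varepsilon)$. Hence $P^+$, $S^+$ and $\Omega$ are smooth in $(P,S,p,\varepsilon)$ near every point with $\varepsilon=0$ and $H(P)$ nonsingular. At $\varepsilon=0$, we have $K=\mathcal K(P)$, $P^+=\Phi(P)$, and

$$
\begin{aligned}
L&=-H(P)^{-1}\operatorname{col}_j\big((B^j)^\top S^j+b_jp_j\big),\\
S^{i+}&=C^\top c+F^\top S^i+K^\top bp_i+(E^i)^\top L,\\
\Omega_i&=\|c\|^2+L^\top(e_ie_i^\top+B^\top P^iB)L+2L^\top(B^\top S^i+bp_i)-(2+\beta)p_i .
\end{aligned} \tag{B.2}
$$

The linear part of $S\mapsto S^+$ is $\mathcal M(P)$. At $P=P^*$ this map therefore has a unique fixed point $\bar S(p)$, which is affine in $p$.

**2. Identification of the Slow Equation.** Set $\varepsilon=0$, $P=P^*$, $S=\bar S(p)$ and $z=1$. By player $i$'s first-order condition, for all $x$ and all real $t$,

$$
\mathcal Q^i(x,1,Kx+L+te_i)=x^\top P^{i*}x+2(S^i)^\top x+\Omega_i+t^2H(P^*)_{ii}.
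$$

Put $u=\Lambda L$ and choose $x=(I-A)^{-1}B(u+tv_i)$. The definition of $\Lambda$ gives $Kx+L+te_i=u+tv_i$, and so $x^+=x$. The value terms in (B.1) cancel, leaving

$$
\|Z(u+tv_i)+c\|^2+(u_i+t\Lambda_{ii})^2+p_i\big(2b^\top(u+tv_i)-2-\beta\big)=\Omega_i+t^2H(P^*)_{ii}.
$$

The coefficient of $t$ gives (6). The constant term gives $\Omega_i=\omega_i(p)$.

**3. Following the Slow Equation.** Let $w=(P-P^*,\,S-\bar S(p))$. At $w=0$ and $\varepsilon=0$, we have $w^+=0$ and $\Omega=\omega(p)$. There the derivative of $w^+$ with respect to $w$ is block triangular, with the Schur diagonal blocks $\partial\Phi(P^*)$ and $\mathcal M(P^*)$.

Fix a closed ball $\mathcal B$ in the $p$-plane. Choose contracting norms for the two blocks and give the first block a large weight. This produces a norm $|\cdot|$ and constants $\lambda_0<1$, $\sigma_0>0$, $c_0$ such that

$$
|w^+|\le\lambda_0|w|+c_0\varepsilon,\qquad \|\Omega-\omega(p)\|\le c_0(|w|+\varepsilon)
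$$

whenever $|w|\le\sigma_0$, $p\in\mathcal B$, and $\varepsilon$ is small. The constant $\sigma_0$ may be decreased freely.

Consider an orbit $(w^{(k)},p^{(k)})$ with $|w^{(0)}|\le\sigma_0$. While $p^{(k)}$ stays in $\mathcal B$, we have $|w^{(k)}|\le\sigma_0$ and

$$
|w^{(k)}|\le\lambda_0^k\sigma_0+\frac{c_0\varepsilon}{1-\lambda_0}. \tag{B.3}
$$

For fixed $T$, the first $\lceil T/\varepsilon\rceil$ values of $p^{(k)}$ thus follow Euler's method for (7), with additional errors whose sum is $O(\varepsilon)$. Let $\varphi_t$ be the flow of (7). The discrete Grönwall inequality gives

$$
\|p^{(k)}-\varphi_{k\varepsilon}(p^{(0)})\|=O(\varepsilon),\qquad k\le\lceil T/\varepsilon\rceil. \tag{B.4}
$$

This estimate is uniform over any compact set of initial points whose trajectories on $[0,T]$ stay in the interior of $\mathcal B$. It also shows that those orbits do not leave $\mathcal B$ during these steps.

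At $\varepsilon=0$, the orbit of zero has $p=0$ and $P=P^{[k]}\to P^*$. Its $S$ component tends to $\bar S(0)$, because $\mathcal M(P^{[k]})$ tends to a Schur matrix. By continuity, for small $\varepsilon$ the orbit of zero is defined for a fixed number of steps, after which $|w|<\sigma_0$ and $p=O(\varepsilon)$. Estimates (B.3) and (B.4) apply from that point.

**4. The Circulating Case.** Choose $\mathcal B$ to contain $\varphi_t(\mathcal C)$, $0\le t\le1$, in its interior. Decrease $\sigma_0$ so that, for small $\varepsilon$, $\Omega$ has no zero on the compact set $\mathcal W=\{|w|\le\sigma_0\}\times\mathcal C$.

By (B.3) and (B.4), $\lceil1/\varepsilon\rceil$ Riccati steps are defined on $\mathcal W$ and map it into its interior. The orbit of zero also enters this interior. It is therefore defined forever, is bounded, and returns to $\mathcal W$ infinitely often. A limit would be a fixed point in $\mathcal W$, and there is none.

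For fixed $\varepsilon$, these facts are open conditions on finitely many steps of the iteration over compact sets. They persist under small perturbations of the plant. This proves item 2.

**5. The Settling Case.** We use an elementary estimate. Let $J$ be Schur and $W$ Hurwitz, and consider matrices of the form

$$
\begin{bmatrix}J+o(1)&o(1)\\ O(\varepsilon)&I+\varepsilon(W+o(1))\end{bmatrix}. \tag{B.5}
$$

Choose norms in which $|J|<1$ and $|I+\varepsilon W|\le1-3\vartheta\varepsilon$ for some $\vartheta>0$ and all small $\varepsilon$. Use the norm $\max\{c_1|w|,|p|\}$, with $c_1$ so large that the lower left block contributes at most $\vartheta\varepsilon$. Then (B.5) has norm at most $1-\vartheta\varepsilon$ once $\varepsilon$ and the $o(1)$ terms are sufficiently small.

At $(w,p,\varepsilon)=(0,p^*,0)$, the equations $w^+=w$ and $\Omega=0$ have a nonsingular block triangular Jacobian in $(w,p)$. The implicit function theorem gives a fixed point that tends to $(0,p^*)$ as $\varepsilon\to0$.

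The Jacobian of the Riccati step has the form (B.5) with $W=\partial\omega(p^*)$, where $o(1)$ refers to $(w,p,\varepsilon)\to(0,p^*,0)$. Hence the step is a contraction on a ball around the fixed point whose radius does not depend on $\varepsilon$. Choose $\mathcal B$ to contain the slow trajectory from zero in its interior, and take $T$ large. By (B.3) and (B.4), the orbit of zero enters the ball of contraction. This proves convergence and shows that $\partial\hat\Phi(\hat P^*)$ is Schur.

The first limit in (8) is immediate. The second follows from

$$
I-\hat K(I-\hat A)^{-1}\hat B=I-K(I-A)^{-1}B-Lb^\top
$$

and $L\to\Lambda^{-1}u^*$.

**6. Regularity.** Let $\beta=0$. It remains to show that $\hat{\mathcal M}(\hat P^*)$ is Schur. We have

$$
\hat F=\begin{bmatrix}F&BL\\ \varepsilon b^\top K&1+\varepsilon(b^\top L-1)\end{bmatrix},\qquad \hat E^i=[E^i\ \ g^i]+o(1),
$$

where $g^i=(e_ie_i^\top+B^\top P^iB)L+B^\top S^i+bp_i$. Apply $\hat{\mathcal M}(\hat P^*)$ to the vectors $\operatorname{col}(s^i,\tau_i/\varepsilon)$, and put $l=-H^{-1}\operatorname{col}_j((B^j)^\top s^j+b_j\tau_j)$. Up to $o(1)$ errors in the coefficients on the right, the result is

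$$
\begin{aligned}
s^{i+}&=F^\top s^i+K^\top b\tau_i+(E^i)^\top l,\\
(\tau_i^+-\tau_i)/\varepsilon&=L^\top(B^\top s^i+b\tau_i)-\tau_i+(g^i)^\top l .
\end{aligned}
$$

By (B.2), the first right side is the derivative of $S^{i+}$ with respect to $(S,p)$ in the direction $(s,\tau)$. The second is one half of the corresponding derivative of $\Omega_i$. In the coordinates $(s-\partial\bar S\,\tau,\ \tau)$, the matrix therefore has the form (B.5) with $J=\mathcal M(P^*)$ and $W=\frac12\partial\omega(p^*)$. It is Schur for small $\varepsilon$, which completes item 1. ∎

## Appendix C: Proof of Lemma 3

By symmetry, it suffices to treat a 1-move. Primes denote the target configuration, so $v_2'=v_2$ and $m_2'=m_2$.

**1. Choice of the New State.** Take $\beta=0$ and $b^\top=e_1^\top\Lambda^{-1}$. Define

$$
\phi^*=\frac{\det\Lambda}{\det\Lambda'}>0,\quad u^*=\phi^*(v_1'-v_1),\quad y^*=\phi^*(\xi_1'-\xi_1)e_1,\quad c=y^*-Zu^* .
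$$

Then $b^\top v_1=1$, $b^\top v_2=0$ and $b^\top v_1'=1/\phi^*$. Consequently $1-b^\top u^*=\phi^*$. Evaluation on $v_1'$ and $v_2$ shows that

$$
(I-u^*b^\top)\Lambda'=\Lambda,\qquad Z+cb^\top=Z'. \tag{C.1}
$$

The second component of $y$ vanishes identically, and (6) becomes

$$
a_1u_1+\xi_1y_1=-p_1,\qquad a_2u_2+\xi_2y_1=0. \tag{C.2}
$$

Thus $u$, $y$ and $\phi$ depend only on $p_1$, and $\omega_1$ is a polynomial in $p_1$ of degree at most two.

**2. A Stable Zero.** The pair $(u^*,y^*)$ satisfies the second equation in (C.2), because $a_2u_2^*+\xi_2y_1^*=\phi^*(m_2'-m_2)=0$. It satisfies the first at

$$
p_1^*=\phi^*(1-a_1a_1'-\xi_1\xi_1').
$$

This number is positive, since $(a_1,\xi_1)$ and $(a_1',\xi_1')$ are distinct unit vectors. Moreover,

$$
\omega_1(p_1^*)=(\phi^*)^2\big[(a_1'-a_1)^2+(\xi_1'-\xi_1)^2\big]-2\phi^*p_1^*=0 .
$$

To compute the slope, use

$$
u_1=a_1L_1+h_1L_2,\quad y_1=c_1+\xi_1L_1+\xi_2L_2,\quad \phi=1-L_1,\quad \frac{dL}{dp_1}=\frac{(-1,m_2)^\top}{1-m_1m_2}.
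$$

The partial derivative of $\omega_1$ with respect to $L_1$ vanishes by (C.2). At $p_1^*$, the partial derivative with respect to $L_2$ is $2(h_1u_1^*+\xi_2y_1^*)=2\phi^*(m_1'-m_1)$. Hence

$$
\frac{d\omega_1}{dp_1}(p_1^*)=-2\phi^*+\frac{2\phi^*(m_1'-m_1)m_2}{1-m_1m_2}=-2\phi^*\,\frac{1-m_1'm_2}{1-m_1m_2}<0 .
$$

**3. Convergence from Zero.** We have $\omega_1(0)=u_1^2+y_1^2\ge0$. If equality held, (C.2) would give $u=0$ and $y=0$ at $p_1=0$, and the slope there would be $-2$. A polynomial of degree at most two cannot have negative slope at two distinct zeros. Hence $\omega_1(0)>0$.

The affine function $\omega_1(p_1)/(p_1^*-p_1)$ is therefore positive at both ends of $[0,p_1^*]$. Thus $\omega_1>0$ on $[0,p_1^*)$, and the solution from zero converges to $p_1^*$. The equation for $p_2$ is linear in $p_2$, with convergent forcing and a coefficient tending to $-2\phi^*<0$. It also converges, and the limiting Jacobian is triangular with negative diagonal. So (7) settles.

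**4. Attainability.** Take regular $n$-state games with gain below $\gamma$ whose signatures tend to $(\Lambda,Z)$. Their slow equations eventually settle, with limiting inputs tending to $u^*$. Extend each game with a sufficiently small $\varepsilon$.

The extensions are regular by Lemma 2. Since $\|b\|\|c\|=\|Z'-Z\|$, their gains are eventually below $\gamma$ by (5). By (5), (8) and (C.1), their signatures tend to $(\Lambda',Z')$. ∎
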